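# Pfister's Theorems, Sets of Best Approximations, and the Complexity of Complex Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best uniform approximation of an $\mathbb R^m$-valued function on a finite set by a subspace is a convex quadratic feasibility problem. We ask how far the converse holds. The Euclidean ball of $\mathbb R^n$ turns out to be an affine image of such a set of best approximations if and only if no power of two lies in $[m,n)$. A parabolic segment is never such an image. Nevertheless, already for complex subspaces with rational data, deciding Hausdorff strong unicity and locating a best approximation are at least as hard as PosSLP and mean payoff games.

## 1. INTRODUCTION

Let $I=\{1,\dots,r\}$, let $|\cdot|$ be the Euclidean norm, and give $C(I,\mathbb R^m)=(\mathbb R^m)^r$ the norm $\|f\|=\max_j|f(j)|$. For a subspace $G$, let $P_G(f)$ be the set of best approximations of $f$ from $G$. Complex-valued functions correspond to $m=2$. Bartelt and Li [3] studied $P_G(f)$ as the set of solutions $g\in G$ of the convex quadratic system

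$$|f(j)-g(j)|^2\le \operatorname{dist}(f,G)^2\qquad\text{for } j\in I.\tag{1}$$

They proved that (1) satisfies Abadie's constraint qualification exactly when $P_G(f)$ is Hausdorff strongly unique, that is, when for some $\gamma>0$,

$$\|f-g\|\ge\operatorname{dist}(f,G)+\gamma\operatorname{dist}(g,P_G(f))\qquad\text{for } g\in G.$$

Our question goes in the opposite direction: how much of convex quadratic feasibility is contained in (1), and how does this depend on $m$? We allow any finite number of auxiliary points and coefficients. Accordingly, let $\mathcal P_m$ be the class of all affine images of sets $P_G(f)$, where $I$ is finite and $f,G$ lie in $C(I,\mathbb R^m)$. Then $\mathcal P_m\subset\mathcal P_{m+1}$, and $\mathcal P_1$ consists of the polytopes.

If the radii in (1) could be separate unknowns, all values $m\ge2$ would be equivalent. We would then have second-order cone constraints, and those with $m=2$ already describe every convex quadratic system (cf. Ben-Tal and Nemirovski [4]). Scheiderer [18] showed that they also describe every closed convex semialgebraic set in the plane. The obstructions of Fawzi [11], Averkov [2], and Scheiderer [17] concern sets having no second-order cone description, so they cannot distinguish the classes $\mathcal P_m$.

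With one constant radius the answer is quite different. We prove (Theorem 14) that

$$\mathcal P_1\subsetneq\mathcal P_2\subsetneq\mathcal P_3=\mathcal P_4\subsetneq\mathcal P_5=\dots=\mathcal P_8\subsetneq\mathcal P_9=\dots=\mathcal P_{16}\subsetneq\cdots,$$

and that the Euclidean unit balls $B^n$ account for all the strict inclusions. For example, $B^3$ is not an affine image of an affine section of any finite product of discs, whereas $B^4$ is obtained in this way from copies of $B^3$. A parabolic segment belongs to no $\mathcal P_m$ (Theorem 5). If one asks instead for the norm of $\mathbb R^n$ as an error of best approximation, then $m\ge n$ is necessary (Theorem 3).

These restrictions do not make the complex problem easy. Tarasov and Vyalyi [20] reduced PosSLP, the sign problem for integers given by straight-line programs [1], to exact semidefinite feasibility. Bodirsky, Loho, and Skomra [6] did the same for mean payoff games and stochastic games. Both reductions use parabolic constraints, which by Theorem 5 cannot be rewritten in the form (1). We show that PosSLP and mean payoff games nevertheless reduce to three tasks in complex approximation: comparing the error with $1$, deciding Hausdorff strong unicity, and finding any function closer to $P_G(f)$ than $f$ is (Theorem 17). This result and the equalities above rest on one construction (Theorem 10), which makes unit discs evaluate rational functions exactly.

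Several ideas come from elsewhere. The same power-of-two condition occurs in Wood's theorem [21] on polynomial maps between spheres. Building representations from factorizations of supporting functionals follows Gouveia, Parrilo, and Thomas [12]. Order units are used at zeros of nonnegative polynomials in [7], and the ring generated by the functions $1/(1+X^2)$ goes back to Dress [9]. Theorem 10 is analogous to Kempe's universality theorem for linkages [13], with inequalities in place of rigid bars. The computational gap between almost solving a problem and being near a solution was emphasized in [10].

## 2. COMMON EXTREME POINTS VERSUS FIELDS OF ODD DEGREE

We use four classical facts (see [14]). Here $F_0$ is a subfield of $\mathbb R$, the $X_j$ are indeterminates, and $N\in\{1,2,4,\dots\}$.

**(S)** (Springer) A quadratic form over a field of characteristic zero that has a nontrivial zero in an extension of odd degree has one in the field itself.

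**(C)** (Cassels [8]) $X_1^2+\dots+X_n^2$ is not a sum of $n-1$ squares in $F_0(X_1,\dots,X_n)$.

**(P1)** (Pfister [15]) If $N\le d$, then $-1$ is not a sum of fewer than $N$ squares in $F_0(X_1,\dots,X_d)\big(\sqrt{-X_1^2-\dots-X_d^2}\big)$.

**(P2)** (Pfister [15, 16]) There is an $N\times N$ matrix $\Phi(X)$ over $\mathbb Q(X_1,\dots,X_N)$ such that $|\Phi(X)Y|^2=|X|^2|Y|^2$ identically.

A *slice* is a nonempty set $\{z\in L:\|z\|\le1\}$, where $L$ is an affine subspace of some $C(I,\mathbb R^m)$.

**LEMMA 1.** *The members of $\mathcal P_m$ are the affine images of slices. Moreover, $\mathcal P_n\subset\mathcal P_m$ if and only if $B^n\in\mathcal P_m$.*

*Proof.* The set $f-P_G(f)$ is a point or a dilated slice. Conversely, given a slice with $L=f+G$, add to $I$ a point at which $G$ vanishes and $|f|=1$. The distance becomes $1$, and the set of best approximations is affinely isomorphic to the slice.

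Clearly $B^n\in\mathcal P_n$. If $B^n$ is an affine image of a slice with values in $\mathbb R^m$, so is $(B^n)^r$. Taking inverse images of affine subspaces gives $\mathcal P_n\subset\mathcal P_m$. ∎

The next lemma adds an arithmetic conclusion to the description of common extreme points in [3, Lemma 13].

**LEMMA 2.** *Let $F\subset\mathbb R$ be a field, let $L\subset C(I,\mathbb R^m)$ be an affine subspace defined over $F$, and let $0<\rho\in F$. Suppose that $Z=\{z\in L:\|z\|^2\le\rho\}$ is nonempty, and put*

$$J=\{j\in I:|z(j)|^2=\rho\text{ for all }z\in Z\}.$$

*Then some $z^0\in Z$ has $|z^0(j)|^2<\rho$ for all $j\notin J$. For $j\in J$, the vector $u_j=z(j)$ does not depend on $z\in Z$. The coordinates of $u=(u_j)_{j\in J}$ generate an extension of $F$ of finite odd degree.*

*Proof.* The first two assertions follow from averaging and strict convexity.

Suppose that $z\in L$ and $|z(j)|^2=\rho$ for $j\in J$. Then $z^0+\varepsilon(z-z^0)\in Z$ for small $\varepsilon>0$, so $z(j)=u_j$ on $J$. Thus $u$ is the only real solution of

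$$v\in L|_J,\qquad |v_j|^2=\rho\quad\text{for } j\in J.$$

These are polynomial equations over $F$. By Tarski's transfer principle they have a solution in the real closure of $F$ in $\mathbb R$. Hence $u$ is algebraic over $F$.

An $F$-embedding of $F(u)$ into $\mathbb R$ takes $u$ to a real solution, so it is the identity. The other $F$-embeddings into $\mathbb C$ occur in conjugate pairs. Hence the degree is odd. ∎

**THEOREM 3.** *There exist a finite set $I$, a subspace $G\subset C(I,\mathbb R^m)$, and $f^1,\dots,f^n\in C(I,\mathbb R^m)$ such that*

$$\operatorname{dist}(a_1f^1+\dots+a_nf^n,G)=|a|\qquad\text{for } a\in\mathbb R^n$$

*if and only if $n\le m$.*

*Proof.* If $n\le m$, take one point and $G=\{0\}$. Conversely, let the data be defined over a countable field $F_0$, and choose $a_1,\dots,a_n$ algebraically independent over $F_0$. Apply Lemma 2 with $F=F_0(a)$, $L=\sum a_lf^l+G$, and $\rho=|a|^2$. Since $\|z^0\|=|a|$, the set $J$ is nonempty. Hence $\rho$ is a sum of $m$ squares in an extension of odd degree. Applying (S) to $Y_1^2+\dots+Y_m^2-\rho Y_0^2$ shows that it is a sum of $m$ squares in $F$. Now (C) gives $m\ge n$. ∎

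**LEMMA 4.** *Let $K\in\mathcal P_m$. There is a countable field $F_0\subset\mathbb R$ with the following property. Let $q$ be an extreme point of $K$, and consider a discrete valuation of $F_0(q)$, trivial on $F_0$, at which some coordinate of $q$ has a pole. Then $-1$ is a sum of $m-1$ squares in the residue field.*

*Proof.* Write $K=\pi(S)$, where $S$ is the slice of $L$ and $\pi$ is affine. Let $L$ and $\pi$ be defined over $F_0$. Apply Lemma 2 to $L\cap\pi^{-1}(q)$, with $F=F_0(q)$ and $\rho=1$.

If $y$ is parallel to $L$ and vanishes on $J$, then $z^0\pm\varepsilon y\in S$ for small $\varepsilon$. Since $q$ is extreme, the linear part of $\pi$ annihilates $y$. Thus, on $L$, $\pi(z)$ is an affine function of $z|_J$, whose coefficients can be taken in $F_0$. In particular, the coordinates of $q$ are $F_0$-linear combinations of $1$ and the coordinates of $u$.

Consider the extensions of the valuation to $F(u)$. The products of their ramification indices and residue degrees add up to the odd number $[F(u):F]$. Choose an extension with odd residue degree. By the preceding paragraph, some $u_j$ has a coordinate with a pole there. Divide $|u_j|^2=1$ by the square of a coordinate of $u_j$ with a pole of highest order, and pass to residues. This gives a nontrivial zero of the sum of $m$ squares. Apply (S). ∎

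**THEOREM 5.** (i) *If $m\le N<n$ for a power of two $N$, then $B^n\notin\mathcal P_m$.*

(ii) *The set $\{(s,t):s^2\le t\le1\}$ belongs to no $\mathcal P_m$.*

*Proof.* (i) Suppose that $B^n\in\mathcal P_m$, and take $F_0$ from Lemma 4. Choose $q$ on the unit sphere with $q_1,\dots,q_{n-1}$ algebraically independent over $F_0$. Then $F_0(q)$ is the function field of the smooth projective quadric $X_1^2+\dots+X_n^2=X_0^2$, with $q_l=X_l/X_0$. The prime divisor $X_0=0$ defines a valuation at which $q_1$ has a pole. Its residue field is the function field of $X_1^2+\dots+X_n^2=0$, which embeds in the field of (P1) with $d=n-1$. Hence $m-1\ge N$, a contradiction.

(ii) Take $q=(s,s^2)$ with $s\in(0,1)$ transcendental over $F_0$. The valuation of $F_0(s)$ at infinity has residue field $F_0$, in which $-1$ is not a sum of squares. ∎

## 3. UNIT DISCS VERSUS RATIONAL FUNCTIONS

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb R$. Let $\mathcal R$ be the algebra of complex rational functions of real variables $x_1,\dots,x_d$ that are regular at $0$. A *phase* is a function $u\in\mathcal R$ with coefficients in $\mathbb K(i)$ such that $u\bar u=1$ and $u(0)=1$. Put

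$$\omega(X)=\frac{1+iX}{1-iX},\qquad \mathcal S_0=\{1,\ \omega(\pm x_1),\dots,\omega(\pm x_d)\}.$$

All spans and linear functionals in this section are complex.

**DEFINITION 6.** A finite set of phases $\mathcal S\supset\mathcal S_0$ is *rigid* if every linear functional $\delta$ on $\mathcal R$ with $\delta=0$ on $\mathcal S_0$ and $\operatorname{Re}\delta\le0$ on $\mathcal S$ vanishes on $\mathcal S$.

This is a strong Kolmogorov criterion. We will show that every phase lies in a rigid set.

Let $\mathcal A$ be the span of all rigid sets. Conjugates and finite unions of rigid sets are rigid. Thus $\mathcal A$ is closed under conjugation, and each finite subset of $\mathcal A$ lies in the span of one rigid set. This gives the following test.

**(T)** Let $\mathcal E$ be a finite set of phases and let $\mathcal B\subset\mathcal A$ be finite. If $\delta=0$ on $\mathcal B$ and $\operatorname{Re}\delta\le0$ on $\mathcal E$ together imply $\delta=0$ on $\mathcal E$, then $\mathcal E\subset\mathcal A$.

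We begin with nine functions on the circle $|z|=1$. Set

$$p=-1+4i,\qquad b(z)=\frac{1-p}{1-\bar p}\cdot\frac{1-\bar pz}{z-p},\qquad \mathcal U=\{z^jb^k:j,k\in\{-1,0,1\}\}.$$

They have modulus $1$ and equal $1$ at $z=1$. Let $U=\operatorname{span}\mathcal U$, $h=z+\bar z-2$, and $D\varphi=\frac{d}{d\theta}\varphi(e^{i\theta})|_{\theta=0}$. Let $\mathcal C$ be the convex cone generated by $\mathcal U$ and all complex constants. From $z+2+17\bar z=(z-p)(1-\bar p\bar z)$ we get

$$(z+2+17\bar z)\,b=20+\mu h,\qquad \mu=\frac{13-16i}{5}.$$

This identity and its conjugate show that

$$\mu h\in\mathcal C,\qquad\bar\mu h\in\mathcal C.\tag{2}$$

Call a linear functional on $U$ *dissipative* if its real part is nonpositive on $\mathcal C$. Such a functional vanishes on constants.

**LEMMA 7.** *A dissipative functional $\delta$ with $\delta(h)=0$ is a real multiple of $D$. In particular, a dissipative functional vanishing at $z$ and $\bar z$ is zero.*

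*Proof.* The numbers $\delta(z)$ and $\delta(\bar z)$ have nonpositive real parts and sum zero. Hence they equal $i\beta$ and $-i\beta$ for a real $\beta$. Since $D$ is purely imaginary on $\mathcal U$, the functional $\delta'=\delta-\beta D$ is dissipative, and it vanishes at $1,z,\bar z$.

Modulo these three functions, $zb\equiv pb$ and $\bar zb\equiv b/p$. The numbers $1,p,1/p$ positively span $\mathbb C$, because $p+2+17/p=0$. Therefore $\delta'$ vanishes at $b,zb,\bar zb$. The same argument applies to their conjugates. ∎

**LEMMA 8.** *$\mathcal A$ is an algebra.*

*Proof.* Let $u,v\in\mathcal A$ be phases. We apply (T) with $\mathcal B=\{1,u,\bar u,v,\bar v\}$ and

$$\mathcal E=\{\varphi(u)\psi(v):\varphi,\psi\in\mathcal U\}\cup\{\varphi(uv):\varphi\in\mathcal U\}.$$

Given $\delta$ as in (T), define a bilinear form on $U$ by $[\varphi,\psi]=\delta(\varphi(u)\psi(v))$. By Lemma 7, $[\cdot,1]=[1,\cdot]=0$. Hence $\operatorname{Re}[\varphi,\psi]\le0$ on $\mathcal C\times\mathcal C$.

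By (2), $\operatorname{Re}(c[h,h])\le0$ for $c=\mu^2,\bar\mu^2,|\mu|^2$. These numbers positively span $\mathbb C$, since $\mu^2=-(87+416i)/25$. Thus $[h,h]=0$. By Lemma 7, both $\mu[h,\cdot]$ and $\bar\mu[h,\cdot]$ are real multiples of $D$, which forces $[h,\cdot]=0$. Likewise $[\cdot,h]=0$.

Apply Lemma 7 once more, to $[z,\cdot]$ and to $[\cdot,\psi]$ for $\psi\in\mathcal U$. We obtain a real $\beta$ such that

$$[\varphi,\psi]=-i\beta\,D\varphi\,D\psi .$$

The functional $\varphi\mapsto\delta(\varphi(uv))$ is also dissipative, and its value at $h$ is $[z,z]+[\bar z,\bar z]=2i\beta$. By (2), $\beta=0$. So the bilinear form is zero, and by Lemma 7 the last functional is zero too. Hence $uv\in\mathcal A$. ∎

**LEMMA 9.** *Let $v$ and $w$ be phases and let $c\in\mathbb C\setminus\mathbb R$. If $v\in\mathcal A$ and $(v-c)w\in\mathcal A$, then $w\in\mathcal A$.*

*Proof.* Choose $k$ so that $1,c,\dots,c^k$ positively span $\mathbb C$. By Lemma 8, the functions $(v^j-c^j)w$, $0\le j\le k$, lie in $\mathcal A$. Take them as $\mathcal B$ in (T), with $\mathcal E=\{v^jw:0\le j\le k\}$. ∎

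**THEOREM 10.** *Every finite set of phases is contained in a rigid set.*

*Proof.* Let $\mathcal X$ be the set of real $X\in\mathcal R$ with coefficients in $\mathbb K$ such that $1/(X-q)\in\mathcal A$ for every nonreal $q\in\mathbb K(i)$.

First we show that it suffices to check one $q$. Put $a=X(0)$ and

$$\varphi_q(s)=\frac{(s-\bar q)(a-q)}{(s-q)(a-\bar q)}.$$

The phase $\varphi_q(X)$ lies in $\mathcal A$ if and only if $1/(X-q)$ does. Let $\Gamma_q$ be the circle or line through $a,q,\bar q$. For a nonreal $q'\in\mathbb K(i)$ outside $\Gamma_q$, the number $c=\varphi_q(q')$ is nonreal, and $(\varphi_q-c)\varphi_{q'}$ is a linear combination of $1$ and $1/(s-q)$. So Lemma 9 carries the property from $q$ to $q'$. Distinct curves $\Gamma_q$ meet only at $a$, so the remaining values of $q'$ are reached in two steps.

It follows that $\mathcal X$ contains $x_1,\dots,x_d$. It also contains $\mathbb K$ and is closed under $X\mapsto\alpha X+\beta$ for $\alpha,\beta\in\mathbb K$.

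Next let $X,Y\in\mathcal X$ with $Y(0)\ne0$. For a small rational $\lambda>0$, put

$$v=\omega(2\lambda^2X^2)\,\omega(2\lambda^2Y^2),\qquad w=\omega(X/Y).$$

Then $v(0)$ is nonreal, and

$$(v-1)w=\frac{4i\lambda^2(Y+iX)^2}{(1-2i\lambda^2X^2)(1-2i\lambda^2Y^2)}.$$

The zeros $\pm1/((1+i)\lambda)$ of $1-2i\lambda^2s^2$ are nonreal elements of $\mathbb K(i)$. Partial fractions and Lemma 8 show that $v$ and $(v-1)w$ lie in $\mathcal A$. Lemma 9, applied to $v/v(0)$ and $w/w(0)$ with $c=1/v(0)$, gives $w\in\mathcal A$. Thus $X/Y\in\mathcal X$.

Consequently $XY=X/(1/Y)$ and $X+Y=(X/Y+1)Y$ belong to $\mathcal X$. Using $Y+1$ in place of $Y$ removes the restriction $Y(0)\neq0$, first for sums and then for products. So $\mathcal X$ contains every real element of $\mathcal R$ with coefficients in $\mathbb K$.

Every phase $u$ equals $\omega\big(\operatorname{Im}u/(1+\operatorname{Re}u)\big)$ and therefore lies in $\mathcal A$. Finally, a rigid set stays rigid when phases from its span are added to it. ∎

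## 4. SETS OF BEST APPROXIMATIONS VERSUS EUCLIDEAN BALLS

In this section $\mathbb K=\mathbb R$ and $m\ge2$. A *spherical map* is an $m$-tuple $u$ of real elements of $\mathcal R$ with $|u|^2=1$. A phase $v$ is identified with $(\operatorname{Re}v,\operatorname{Im}v,0,\dots,0)$. Let $\mathcal W$ be the real span of the components of all spherical maps. It contains the constants, and it contains $1/(1+X^2)$ and $X/(1+X^2)$ for every real $X\in\mathcal R$.

**LEMMA 11.** *$\mathcal W$ is an algebra. If $N<m$ is a power of two and $\xi$ is a $2N$-tuple of real elements of $\mathcal R$ with $|\xi|^2=1$, then each $\xi_j$ lies in $\mathcal W$.*

*Proof.* Let $u$ be spherical. Then so is $2u_1u-(1,0,\dots,0)$. Hence squares of components lie in $\mathcal W$. If $v\in\mathcal R$ has modulus $1$, multiplying $u_1+iu_2$ by $v$ or by $\bar v$ gives two more spherical maps. Adding their first components shows that $\mathcal W$ is stable under multiplication by $\operatorname{Re}v$.

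Now let $s,t$ be components of spherical maps, and put $a=s+2$. Then

$$2at=(a^2+t^2)\operatorname{Re}\Big(-i\,\frac{a+it}{a-it}\Big)\in\mathcal W .$$

So $st\in\mathcal W$, which proves the first assertion.

Split $\xi=(\xi',\xi'')$ into halves and put $Q(\xi)=|\xi'|^2-|\xi''|^2$. By (P2), the tuple $\big(Q(\xi),\,2\Phi(\xi')\xi''\big)$, padded with zeros, is spherical whenever $\Phi$ is regular at $\xi'(0)$. Hence $Q(O\xi)\in\mathcal W$ for a dense set of orthogonal matrices $O$. The quadratic forms whose value at $\xi$ lies in $\mathcal W$ constitute a subspace of a finite-dimensional space, so this holds for every $O$.

Permuting coordinates and subtracting gives $\xi_j^2-\xi_l^2\in\mathcal W$. Since $|\xi|^2=1$, we get $\xi_j^2\in\mathcal W$. Finally, $\xi_j$ is the product of $1+\xi_j^2$ and $\xi_j/(1+\xi_j^2)$. ∎

The *defect* of a spherical map is

$$\Delta_u=|u-u(0)|^2=2-2\langle u(0),u\rangle .$$

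We write $s\succeq t$ if $s-t$ is a finite nonnegative combination of defects, and we put

$$\Delta=\sum_{k=1}^d\Delta_{\omega(x_k)}=\sum_{k=1}^d\frac{4x_k^2}{1+x_k^2}.$$

For a finite family $\mathcal S\supset\mathcal S_0$ of spherical maps, let $W(\mathcal S)$ be the real span of their components. For $a$ near $0$, let $W_a(\mathcal S)$ consist of the functions in $W(\mathcal S)$ that vanish at $a$ together with their gradients. Then

$$W(\mathcal S)=V\oplus W_a(\mathcal S),\qquad V=\operatorname{span}\Big\{1,\frac{x_1}{1+x_1^2},\dots,\frac{x_d}{1+x_d^2}\Big\}.\tag{3}$$

**LEMMA 12.** *Every finite family of spherical maps can be enlarged to a finite family $\mathcal S\supset\mathcal S_0$ such that $\Delta$ is an interior point, relative to $W_0(\mathcal S)$, of the cone generated by $\{\Delta_u:u\in\mathcal S\}$.*

*Proof.* Orthogonal transformations change neither spans nor defects. So we may assume that each given map $u$ has $u(0)=(1,0,\dots,0)$. For each such $u$ and each $l\ge2$, put

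$$w=u_1+iu_l,\qquad X=\tfrac12(1+u_1^2)(1+u_l^2),\qquad v=-i\,\omega(X).$$

Then $v$ is a phase. By Theorem 10, $\mathcal A$ contains all phases, so

$$(v-i)w=\frac{-4iX}{1-iX}\cdot\frac{u_1+iu_l}{(1+u_1^2)(1+u_l^2)}\in\mathcal A .$$

Add to the family the maps obtained from $u$ by replacing $w$ with $v^jw$, for $j=1,2,3$. Add also a rigid set whose complex span contains all the functions $(v^j-i^j)w$. Call the result $\mathcal S$.

If the conclusion fails, there is a nonzero real linear functional $\delta$ on $W_0(\mathcal S)$ with $\delta(\Delta)=0$ and $\delta(\Delta_u)\ge0$ for $u\in\mathcal S$. Extend it by zero on $V$, and then to a complex-linear functional on $\mathcal R$. It vanishes on $\mathcal S_0$, and $\langle u(0),\delta(u)\rangle\le0$ for $u\in\mathcal S$.

By rigidity, $\delta$ vanishes on the rigid set. Therefore $\delta(v^jw)=i^j\delta(w)$, and this number has nonpositive real part for $j=0,1,2,3$. Hence all these numbers are zero. So $\delta$ vanishes on $W(\mathcal S)$, a contradiction. ∎

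**LEMMA 13.** *If $X\in\mathcal W$ and $X(0)=0$, then $X^2\succeq-\eta\Delta$ for every $\eta>0$.*

*Proof.* Introduce one more variable $y$. By Lemmas 11 and 12 in $d+1$ variables, there is $M>0$ such that

$$\frac{X^4}{1+y^2}\succeq-M\Big(\Delta+\frac{4y^2}{1+y^2}\Big).$$

The substitution $y=\varepsilon X$ takes defects to defects. Put $Y=X^2/(1+\varepsilon^2X^2)$, a positive multiple of $\Delta_{\omega(\varepsilon X)}$. Then

$$X^2=Y+\frac{\varepsilon^2X^4}{1+\varepsilon^2X^2}\succeq(1-4M\varepsilon^4)Y-M\varepsilon^2\Delta .$$

Take $\varepsilon>0$ small. ∎

**THEOREM 14.** *For positive integers $m$ and $n$, the following are equivalent.*

(i) $\mathcal P_n\subset\mathcal P_m$.

(ii) $B^n\in\mathcal P_m$.

(iii) *There is no $N\in\{1,2,4,\dots\}$ with $m\le N<n$.*

*Proof.* Lemma 1 gives (i) $\Leftrightarrow$ (ii), and Theorem 5 gives (ii) $\Rightarrow$ (iii).

(iii) $\Rightarrow$ (ii). The case $m=1$ is trivial. Smaller balls are projections of larger ones, so we may assume that $n=2N$, where $N<m$ is a power of two.

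Take $d=n-1$, and put $x_0=1$ and $\sigma=1+|x|^2$, where $x=(x_1,\dots,x_d)$. Let $\xi=(1-|x|^2,2x)/\sigma$ be the inverse stereographic projection onto $S^{n-1}$. Apply Lemma 11 to $\xi$ and to the columns of the orthogonal matrix $\mathrm{Id}-2(x_jx_l/\sigma)_{j,l=0}^d$. It shows that $\mathcal W$ contains the components of $\xi$ and all the functions $x_jx_l/\sigma$.

Let $T=|\xi-\xi(0)|^2=4|x|^2/\sigma$. Then

$$d\cdot T-\Delta=4\sum_{\substack{1\le k,l\le d\\k\ne l}}\frac{x_l^2}{\sigma(1+x_k^2)}
=4\sum_{\substack{1\le k,l\le d\\k\ne l}}\ \sum_{j=0}^d\sum_{\nu=0}^1\Big(\frac{x_lx_j}{\sigma}\cdot\frac{x_k^\nu}{1+x_k^2}\Big)^2 .$$

By Lemma 13, $T\succeq\Delta/(2d)$. Collect the finitely many maps used in this relation, together with maps whose components span those of $\xi$. Enlarge this family to $\mathcal S$ by Lemma 12. Then $T$ is interior to the cone of the defects of $\mathcal S$. In other words, these defects span $W_0(\mathcal S)$, and $T$ is a combination of them with strictly positive coefficients.

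Now we move the base point. For $a$ near $0$, the functions $|\xi-\xi(a)|^2$ and $|u-u(a)|^2$, $u\in\mathcal S$, lie in $W_a(\mathcal S)$. Their projections onto $W_0(\mathcal S)$ along $V$ are close to $T$ and $\Delta_u$, respectively. So the first projection is still a positive combination of the others. By (3), the projection is injective on $W_a(\mathcal S)$. We obtain an identity of rational functions,

$$1-\langle\xi(a),\xi\rangle=\sum_{u\in\mathcal S}\theta_u(a)\big(1-\langle u(a),u\rangle\big),\qquad\theta_u(a)\ge0 .$$

The points $\xi(a)$ fill a neighborhood in $S^{n-1}$, and finitely many rotations of it cover the sphere. Compose the maps $u\circ\xi^{-1}$ with the inverse rotations. This gives a dense open set $\Omega\subset S^{n-1}$ and maps $u^1,\dots,u^r:\Omega\to S^{m-1}$ with the following property. For every $q\in S^{n-1}$ there are $\theta_j\ge0$ and unit vectors $c_j$ such that

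$$1-\langle q,s\rangle=\sum_{j=1}^r\theta_j\big(1-\langle c_j,u^j(s)\rangle\big)\qquad\text{for } s\in\Omega.\tag{4}$$

Let $L\subset(\mathbb R^m)^r$ be the affine hull of the points $z_s=(u^j(s))_j$, $s\in\Omega$. Taking the coordinate vectors for $q$ in (4) gives an affine map $\pi$ with $\pi(z_s)=s$. Identity (4) then extends to

$$1-\langle q,\pi(z)\rangle=\sum_{j=1}^r\theta_j\big(1-\langle c_j,z(j)\rangle\big)\qquad\text{for } z\in L.$$

So $\pi$ maps the slice of $L$ into $B^n$. The image is compact and convex and contains $\Omega$. Hence it equals $B^n$. ∎

## 5. COMPLEX APPROXIMATION VERSUS SUCCINCT LINEAR INEQUALITIES

A *straight-line program* is a sequence $c_0=1,c_1,\dots,c_\ell$ in which each $c_k$, $k\geq1$, is specified as the sum, difference, or product of two earlier terms. *Succinct linear feasibility* is the problem of deciding whether $A\xi>0$ has a real solution, when the entries of $A$ are given by such a program. PosSLP, which asks whether $c_\ell>0$, is the case $\xi>0$, $c_\ell\xi>0$.

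Mean payoff games also reduce to this problem, by the exponentiation idea of Schewe [19]. They are polynomial-time equivalent to the solvability, in $\nu$ integer unknowns, of systems of inequalities $X_j\le\max(X_k,X_l)+c$ with integers $c$ written in binary [5]. Such a system is solvable if and only if the inequalities

$$\xi>0,\qquad \xi_j<2^{\nu c}(\xi_k+\xi_l)$$

are. In one direction, take $\xi_j=2^{\nu X_j}$. In the other, shift all the numbers $\nu^{-1}\log_2\xi_j$ by a common amount so that their fractional parts are at most $1-1/\nu$, and round down.

Below, a finite family of complex-affine functions $E_j$ defines an approximation problem by $f(j)=E_j(0)$ and $g_z(j)=E_j(0)-E_j(z)$. Thus $G=\{g_z\}$ is a complex subspace, and $\|f-g_z\|=\max_j|E_j(z)|$.

**LEMMA 15.** *From a straight-line program $c_0,\dots,c_\ell$, $\ell\ge1$, one can construct in polynomial time affine functions $E_j$ over $\mathbb Q(i)$ for which there is a point $z^*$ such that*

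$$|E_j(z^*)|=1\ \text{ for all } j,\qquad \max_j\operatorname{Re}\big(\overline{E_j(z^*)}\,E_j(z)\big)>1\ \text{ for } z\ne z^*.\tag{5}$$

*The coordinates of $z^*$ include all the numbers $\omega(\pm\tau c_k)$, for some rational $\tau>0$ of bit length $O(2^\ell)$ with $|\tau c_k|\le1/2$.*

*Proof.* Take $\mathbb K=\mathbb Q$ and $d=2$. For each operation $\circ\in\{+,-,\times\}$, fix a rigid set $\mathcal S$ containing $\omega(\pm(x_1\circ x_2))$. These two functions and the five in $\mathcal S_0$ are linearly independent, as their poles show. Extend them to a basis $\mathcal S_0\cup\{w_1,\dots,w_s\}\subset\mathcal S$ of the span of $\mathcal S$. Each $u\in\mathcal S$ has an expansion over $\mathbb Q(i)$,

$$u=\Lambda_u\big(1,\omega(\pm x_1),\omega(\pm x_2)\big)+M_u(w_1,\dots,w_s).\tag{6}$$

Rigidity says that $\max_u\operatorname{Re}M_u(y)>0$ for $0\ne y\in\mathbb C^s$. By compactness there is a fixed rational $t\in(0,1/2]$ such that, for all three operations, the phases are regular on $[-t,t]^2$ and

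$$\max_u\operatorname{Re}\big(\overline{u(x)}\,M_u(y)\big)>0\qquad\text{for } y\ne0,\ x\in[-t,t]^2.\tag{7}$$

Put $a_{kj}=c_jt^{2^k}$ for $0\le j\le k\le\ell$, and let $\tau=t^{2^\ell}$. Since $|c_j|\le2^{2^j-1}$, we have $|a_{kj}|\le t$. Starting from $a_{00}=t$, each of these numbers is obtained from earlier ones by one operation. Indeed, $a_{kj}=a_{k-1,j}a_{k-1,0}$ for $j<k$. The number $a_{kk}$ is a product from row $k-1$, or a sum or difference from row $k$.

For each operation in this list, introduce new unknowns standing for $w_1,\dots,w_s$. Take the right-hand sides of (6) as functions $E_j$, using as inputs the corresponding earlier unknowns or the constants $\omega(\pm t)$. Let $z^*$ consist of the true values of the phases. Then $|E_j(z^*)|=1$. If $z\ne z^*$, apply (7) to the first operation whose new unknowns differ from their true values. ∎

Call a matrix $H$ *positive* if $H\xi>0$ for some $\xi>0$, and *null* if $H\xi\ge0$ implies $\xi=0$.

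**LEMMA 16.** *From a succinctly given $A$ one can construct in polynomial time a succinctly given $A^*$ that is null if $A\xi>0$ is solvable, and positive otherwise.*

*Proof.* By Cramer's rule, polynomially many squarings of $2$ produce a number $R$ such that, if $A\xi>0$ is solvable, some $\xi$ has $A\xi\ge1$ and $\|\xi\|_1<R$. Let $A^*$ be the matrix of the linear forms $\lambda_j$ and $\sum_j\lambda_j\pm R(A^T\lambda)_k$.

In the solvable case, $A^*\lambda\ge0$ gives

$$\sum_j\lambda_j\le\lambda^TA\xi\le R^{-1}\|\xi\|_1\sum_j\lambda_j,$$

so $\lambda=0$. Otherwise Gordan's theorem gives a nonzero $\lambda\ge0$ with $A^T\lambda=0$, and we add a small positive vector to it. ∎

**THEOREM 17.** *Let the input consist of $f\in C(I,\mathbb C)$ and a basis of a complex subspace $G$, with values in $\mathbb Q(i)$. Succinct linear feasibility, and hence also PosSLP and mean payoff games, reduces in polynomial time to each of the following tasks.*

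(i) *Decide whether $\operatorname{dist}(f,G)\le1$.*

(ii) *Given that $\operatorname{dist}(f,G)=1$, decide whether $P_G(f)$ is Hausdorff strongly unique, or equivalently whether (1) satisfies Abadie's constraint qualification.*

(iii) *Given that $\operatorname{dist}(f,G)=1$, find a $\mathbb Q(i)$-valued function $\tilde f$ with $\operatorname{dist}(\tilde f,P_G(f))<1$.*

*Proof.* Let $H$ be a succinctly given matrix that is positive or null. Write $H_{jk}=H^+_{jk}-H^-_{jk}$, where $H^-_{jk}=H_{jk}^2+1$, so that both terms are positive. Apply Lemma 15 to a program computing $H^\pm$ and $2H^\pm$. By (5), the inequalities $|E_j(z)|\le1$ force $z=z^*$.

For $\nu=1,2,3,4$, put

$$(x_{jk\nu})_\nu=\tau\,(H^+_{jk},\,2H^+_{jk},\,H^-_{jk},\,2H^-_{jk}),\qquad(\sigma_\nu)_\nu=(1,-2,-1,2).$$

The function $\chi(x)=(1-x^2)/(2x)$ is positive on $(0,1)$ and satisfies $\chi(x)-2\chi(2x)=3x/2$. Hence

$$\sum_\nu\sigma_\nu\chi(x_{jk\nu})=\tfrac32\tau H_{jk}.\tag{8}$$

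Add complex unknowns $u_k,v_{jk\nu}$ and the inequalities

$$|1-(\sigma_\nu u_k-v_{jk\nu})|\le1,\qquad|\omega(-x_{jk\nu})-v_{jk\nu}|\le1,\qquad\Big|i-\sum_{k,\nu}v_{jk\nu}\Big|\le1,\tag{9}$$

where $\omega(-x_{jk\nu})$ is represented by the corresponding coordinate of $z$. For $|a|=1$, the condition $|a-y|\le1$ means $|y|^2\le2\operatorname{Re}(\bar ay)$. So (9) implies

$$\operatorname{Re}v_{jk\nu}\le\sigma_\nu\operatorname{Re}u_k,\qquad\operatorname{Im}v_{jk\nu}\le\chi(x_{jk\nu})\operatorname{Re}v_{jk\nu},\qquad\sum_{k,\nu}\operatorname{Im}v_{jk\nu}\ge0.\tag{10}$$

By (8), these inequalities give $H\operatorname{Re}u\ge0$. Thus $\operatorname{Re}u_1=0$ if $H$ is null.

If $H$ is positive, then by (8) the system (10) has a strict solution with $u_1=1$. Its coefficients are rational numbers of at most exponential bit length, so by Cramer's rule it has such a solution of at most exponential bit length. We can therefore compute an even integer $K$, bounded by a polynomial in the input length, such that $\eta$ times this solution satisfies (9) strictly whenever $0<\eta\le2^{-2^K}$.

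Next we use repeated squaring to magnify this small difference. Put $s_0=u_1$, and let $\gamma_k=1$ for odd $k$ and $\gamma_k=i$ for even $k$. Add unknowns $s_1,\dots,s_K$ and the inequalities

$$|\gamma_k-s_{k-1}\pm s_k|\le1\qquad\text{for } k=1,\dots,K.\tag{11}$$

They imply $|\gamma_k-s_{k-1}|^2+|s_k|^2\le1$. Hence all the $s_k$ vanish if $H$ is null. If $H$ is positive, the values $s_k=2^{-2^{K-k}}\gamma_{k+1}$ give a solution with $s_K=1/2$. In both cases, $z=z^*$ with all other unknowns zero is a solution. Together with (5), this shows that the distance equals $1$.

Now let $A$ be given. By Lemma 16, $A^{**}$ is positive if $A\xi>0$ is solvable, and null otherwise.

(i) Take $H=A^{**}$ and replace $s_K$ by the constant $1/2$. Then $\operatorname{dist}(f,G)\le1$ exactly when $H$ is positive.

(ii) Take $H=A^{**}$ and keep only $k=1$ in (11). Let $J(f)$ be the set of points at which $|f-g^*|=1$ for all $g^*\in P_G(f)$. By [3, Theorem 14], Hausdorff strong unicity is equivalent to

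$$\max_{j\in J(f)}\operatorname{Re}\big(\overline{(f-g^*)(j)}\,g(j)\big)>0$$

for every $g\in G$ that does not vanish identically on $J(f)$.

If $H$ is positive, then (9) and (11) can be satisfied strictly. So $J(f)$ consists of the points coming from Lemma 15, and the criterion follows from (5). If $H$ is null, then $s_0=s_1=0$ in every solution, and both points coming from (11) lie in $J(f)$. The function $g$ given by $s_1=i$, with all other unknowns zero, violates the criterion.

(iii) Combine the systems for $A^{**}$ and $A^*$, with separate unknowns. Replace their last unknowns by $(1+w)/4$ and $(1-w)/4$, respectively, where $w$ is a new unknown. Add a point $j_0$ with $f(j_0)=0$ and $g(j_0)=w$.

Exactly one of the two matrices is null, and the other is positive. So the combined system is solvable and the distance is $1$. Every best approximation has $g(j_0)=1$ if $A\xi>0$ is solvable, and $g(j_0)=-1$ otherwise. The sign of $\operatorname{Re}\tilde f(j_0)$ decides between the two cases. ∎

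*Remark.* The bound in (iii) cannot be relaxed, because $f$ itself is at distance $1$ from $P_G(f)$. For real-valued functions, all three tasks are solvable in polynomial time by linear programming. Theorem 17 is a statement about reductions and does not assert NP-hardness.
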